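\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\rm T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\Sum}{\mathbb{S}}
\title{The memory needed for online censored quantile regression in calendar time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online methods for censored quantile regression assume that a survival record is final when it arrives. A registry instead receives one notice when a subject enters and another when the subject dies or is lost to follow-up. We determine how much memory is needed to estimate the regression coefficient at one quantile level from such a stream. Suppose that there are $N$ subjects, that the coefficient curve has H\"older smoothness $s\ge2$, and that the registry runs for sufficiently many follow-up periods. The answer is then $N^{1/(2s+2)}$ bits, up to a factor $\log^2N$, for any fixed number of covariates. With memory of smaller order, no algorithm is uniformly $\sqrt N$-consistent, even with unlimited computation. With $O(N^{1/(2s+2)}\log^2N)$ bits, an explicit estimator that stores no individual record has the first-order expansion of the oracle Peng--Huang estimator for the subjects enrolled between a fixed run-in and the last period. Under the usual Lipschitz smoothness of the densities, the threshold is $N^{1/6}$. The lower bound persists when all subjects enter together and there is one continuous covariate.
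\end{abstract}

\section{Introduction}

Censored quantile regression lets the effect of a covariate differ between short and long survivors. \citet{Portnoy} fitted it by redistributing censored mass, and \citet{PH} by a martingale estimating equation on a grid of quantile levels. \citet{Huang10} removed the grid, and \citet{He} developed a smoothed version for large problems. In each method, the coefficient at one level is computed from the whole coefficient curve below that level.

Online updating replaces stored data by summaries \citep{Schifano,Luo}. For survival outcomes it has been studied for the Cox model \citep{Xue,Wu} and for conditional hazards \citep{Musta}. \citet{Deng} brought it to censored quantile regression. They keep the current batch and a quadratic summary at each level of a grid of mesh $o(\tilde n^{-1/2})$, where $\tilde n$ is the largest batch size, and they point out that the grid governs the size of the summary. \citet{Huang26} obtained closed-form updates by smoothing and linearization, also on a grid whose mesh is below the inverse square root of the sample size.

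Both quantile methods need the final outcome of each subject in a batch. In the cancer registry analyzed by \citet{Deng}, however, a batch is a year of enrollment, and its outcomes become known over the following years. A running registry sees entries and exits in calendar order. Inference under such staggered entry is classical \citep{Sellke,Keiding}, and \citet{Xu} treat it online for the Cox model by updating the risk sets. Storing the risk sets takes memory proportional to the number of subjects, which is the cost that online estimation is meant to avoid.

This paper finds the memory that censored quantile regression needs in calendar time. For $N$ subjects and a coefficient curve of smoothness $s\ge2$, put
$$M_N=N^{1/(2s+2)}.$$
Theorem 1 attains the oracle expansion with $O(M_N\log^2N)$ bits. The covariate and censoring distributions may change with the entry time and need not be smooth. Theorem 2 shows that no algorithm attains even the $\sqrt N$ rate with $o(M_N)$ bits. In particular, no summary of fixed or logarithmic size will do. Polynomial memory bounds are known when the target is a whole function \citep{Quan}; see \citet{Berg} for a survey. Here the target is a single vector, which can be written down in $O(\log N)$ bits.

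Each direction has its own difficulty. For the upper bound, describing the curve to accuracy $N^{-1/2}$ takes order $N^{1/(2s)}$ bits, which is more than is available. We keep a coarser curve and repeatedly relearn a randomly chosen piece of its missing detail from the subjects who are currently exiting. Each piece is used once and discarded. The sampling is a form of stratified Monte Carlo quadrature \citep{Haber}. The new point is that it can be renewed in every short calendar window without knowing who is at risk.

For the lower bound, we let the failure hazard and the loss to follow-up oscillate. The estimator needs the correlation of the two patterns, but they are clearly visible only at different calendar times. This resembles the estimation of a correlation under limited communication \citep{CR,Hadar}. Those results do not apply directly, because one pattern is shown again and again and is never completely hidden. We prove an inequality that covers this case, building on the trace bound for quantized Fisher information in \citet{Barnes}.

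Section 2 describes the stream and the proposed estimator. Section 3 constructs the pilot curve and counts the storage. Section 4 states the two theorems, and Section 5 discusses their limits. All proofs are in the appendices.

\section{Methodology}

\subsection{Calendar-time streams and martingale-based estimation}

We have $N$ independent copies of $(E,Z,T,C)$. Here $E\in[0,B]$ is the entry time, $B$ is a fixed integer, and $Z\in\mathbb R^p$ has first coordinate one. The failure time $T$ and the censoring time $C$ are measured from entry, and we call time since entry \emph{age}. Let $X=T\wedge C$ and $\Delta=\one\{T\le C\}$. Fix levels $0<\tau_L<\tau_0<\tau_C<\tau<\tau_U<1$. The model is
\begin{equation}\label{model}
Q_T(u\mid E,Z)=\exp\{Z\T\beta(u)\},\qquad u\in[\tau_L,\tau_U],
\end{equation}
and the target is $\beta(\tau)$. No censoring occurs below the $\tau_C$th quantile, and the unit of time is chosen so that $Q_T(\tau_U\mid E,Z)\le1$. We work on the scale $v=-\log(1-u)$. The five levels become $v_L<v_0<v_C<v_*<v_U$, and we write $b(v)=\beta(1-e^{-v})$.

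Each subject sends the message $(E,Z)$ at time $E$. If $E+X\le B$, the subject also sends $(E,Z,X,\Delta)$ at time $E+X$. Messages are read once, in time order. An \emph{$M$-bit estimator} has a state in $\{0,1\}^M$. Each new state is a measurable function of the old state and the current message, and the output is a function of the final state. These functions may depend on $N$ and on the constants of the model, and they may use a free random seed and fresh coins. Any buffered batch counts toward $M$.

Sums over subjects are cheap in this setting. Our estimator ignores follow-up beyond age one, so it replaces $(X,\Delta)$ by $(1,0)$ when $X>1$. Let $\cI=[e,e']\subset[0,B-1]$, and let $f$ be a function chosen by time $e$. One register computes
$$\Sum f=\sum_{i:E_i\in\cI}f(E_i,Z_i,X_i,\Delta_i)$$
by time $e'+1$. It adds $f(E,Z,1,0)$ at entry and corrects this value at exit.

For a curve $\tilde b$, the estimating function of \citet{PH}, started at $\tau_0$ as in \citet{He}, is
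$$
\psi(v;\tilde b)=Z\Big[\Delta\one\{\log X\le Z\T\tilde b(v)\}-\tau_0-\int_{v_0}^v\one\{\log X>Z\T\tilde b(u)\}\,du\Big].
$$
It has mean zero at $\tilde b=b$. The oracle estimator solves $\Sum\psi(v;\tilde b)=0$ on a fine grid, using the complete records. To describe its error, let $n=\Sum1$, let $\bar\psi(v)=n^{-1}\Sum\psi(v;b)$, and let $U$ be the conditional cumulative hazard of $T$ evaluated at $X$. With expectations conditional on $E\in\cI$, put
$$
\Gamma(v)=\E\Big[\frac{ZZ\T\one\{U>v\}}{Z\T b'(v)}\Big],\qquad
J(du)=\E\Big[\frac{ZZ\T\one\{U\in du\}}{Z\T b'(u)}\Big].
$$
The first-order error of the oracle \citep{PH,He} is the solution $\zeta$ of
\begin{equation}\label{oracle}
\Gamma(v)\zeta(v)+\int_{v_0}^vJ(du)\zeta(u)=-\bar\psi(v).
\end{equation}

\subsection{Proposed online estimation}

The basic step improves a pilot curve using the subjects who enter during $\cI$. Take $h=(v_*-v_0)/K$ and $v_k=v_0+kh$, and call $(v_{k-1},v_k]$ cell $k$. A Lipschitz pilot $\tilde b$ on $[v_0,v_*]$ is \emph{$h$-accurate} if its error $\delta=\tilde b-b$ satisfies
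$$\|\delta\|_\infty\lesssim h^s,\qquad \|\delta'\|_\infty\lesssim h^{s-1}.$$
Throughout, constants in $\lesssim$ and $O(\cdot)$ are uniform in $N$ and over the class of laws in Section 4.

A subject's pilot level $V$ solves $Z\T\tilde b(V)=\log X$. We set $V=v_0$ below the range of the pilot and $V=\infty$ above it. Put
$$
\omega_k=\frac{h}{Z\T\{\tilde b(v_k)-\tilde b(v_{k-1})\}},\quad G_k=\omega_kZZ\T,\quad
y_k=\frac{V-v_{k-1}}h,\quad \one_k=\one\{0<y_k\le1\}.
$$
Let $K_*=\lceil M_N\log N\rceil$, and let $\cV\subset[v_0,v_*]$ be a set of $O(K_*)$ levels that contains the grid. For $v\in\cV$ in cell $k$, with $k=1$ when $v=v_0$, we keep
$$
S(v)=\Sum\psi(v;\tilde b),\quad \hat\Gamma(v)=\Sum[\one\{V>v\}G_k],\quad
\hat J_k^-=\Sum[\one_k(1-y_k)G_k],\quad \hat J_k^+=\Sum[\one_ky_kG_k].
$$
Appendix A shows that
\begin{equation}\label{mean}
\E\psi(v;\tilde b)=\E[\one\{V>v\}G_k]\delta(v)+\sum_{j<k}\E[\one_jG_j\delta(V)]+O(h^{s+1}).
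\end{equation}
Within cell $j$, split the pilot error into a chord and a remainder:
$$
\delta(v_{j-1}+yh)=(1-y)\delta(v_{j-1})+y\delta(v_j)+\delta_j^\perp(y),\qquad0\le y\le1.
$$
The sums $\hat J_j^\pm$ account for the chord. Dropping the remainder would leave an error of order $h^s$ and would require $N^{1/(2s)}$ cells. We therefore estimate $R_j=\E[\one_jG_j\delta_j^\perp(y_j)]$.

Let $w=h\log^2N$. Group $(k,\ell)$ consists of the subjects who are due to reach cell $k$ in the $\ell$th calendar window, meaning that
$$E+\exp\{Z\T\tilde b(v_{k-1})\}\in[\ell w,(\ell+1)w).$$
Let $\one_{k\ell}$ indicate that a subject belongs to this group and exits in cell $k$. For each group, draw $\xi=\xi_{k\ell}$ independently and uniformly from $\{0,1/K,\ldots,1-1/K\}$, and form
\begin{align*}
\hat A_{k\ell}&=h^{-1}\Sum[\one_{k\ell}\Delta G_k],\\
\hat D_{k\ell}&=K\,\Sum[\one_{k\ell}\one\{\xi<y_k\le\xi+1/K\}G_k],\\
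\hat F_{k\ell}&=\Sum\big[\one_{k\ell}Z\{\Delta(\one\{y_k\le\xi\}-\xi)-h(y_k\wedge\xi-\xi y_k)\}\big].
\end{align*}
The last sum integrates the martingale residual against the contrast $\one\{y\le\xi\}-\xi$. This contrast has integral zero, so subjects who survive the cell contribute nothing and need not be remembered. The deaths in $\hat A_{k\ell}$ stand in for the unknown risk set. Thus $\hat A_{k\ell}^{-1}\hat F_{k\ell}$ estimates $\delta_k^\perp(\xi)$. A group can be small or nearly collinear, so we add a ridge term:
$$
\hat R_k=\sum_\ell\hat D_{k\ell}(\hat A_{k\ell}+Nh^2wI_p)^{-1}\hat F_{k\ell}.
$$
Finally, for $v\in\cV$ in increasing order, we compute
\begin{equation}\label{update}
\hat\delta(v)=\hat\Gamma(v)^{-1}\Big[S(v)-\sum_{j<k}\{\hat J_j^-\hat\delta(v_{j-1})+\hat J_j^+\hat\delta(v_j)+\hat R_j\}\Big],
\qquad \hat b(v)=\tilde b(v)-\hat\delta(v).
\end{equation}

\noindent{\bf Proposition 1.} Assume (C1)--(C3) of Section 4. Let $\cI$ have distinct integer endpoints, and let $N^\gamma\le K\le K_*$ for a fixed $\gamma>0$. Suppose that the pilot is $h$-accurate and uses only subjects who entered before $\cI$. Then, with probability tending to one,
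$$\max_{v\in\cV}\|\hat b(v)-b(v)\|\lesssim h^{s+1}\log^{3/2}N+(N^{-1}\log N)^{1/2}.$$

\section{Computational Methods and Complexity Analysis}

\subsection{Calculation of the pilot and the final estimator}

Stage 0 is a coarse Peng--Huang fit on $\cI=[0,1]$. Take a lattice of mesh $\eta_0=M_N^{-1/p}$ in the ball of radius $L+1$ in $\mathbb R^p$, where $L$ bounds $\|b\|$. Keep $\Sum Z$ and, at each lattice point $t$,
$$\hat\mu(t)=\Sum[Z\Delta\one\{\log X\le Z\T t\}],\qquad \hat\nu(t)=\Sum[Z\one\{\log X>Z\T t\}].$$
Let $u_k$ be an equally spaced grid on $[v_0,v_*]$ with step $\eta_1\asymp\eta_0$. Define $\check b_k$ recursively as a lattice point $t$ that minimizes $\|\hat\mu(t)-\tau_0\Sum Z-\eta_1\sum_{j<k}\hat\nu(\check b_j)\|$.

\medskip
\noindent{\bf Proposition 2.} Under (C1)--(C3), $\max_k\|\check b_k-b(u_k)\|\lesssim\eta_0$ with probability tending to one.
\medskip

Grid values with error $O(h^s)$ give an $h$-accurate pilot. On each cell, use the polynomial that interpolates $\lceil s\rceil$ consecutive grid values, including the two at its ends. Set
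$$
K_1=\lfloor M_N^{1/(sp)}\rfloor,\qquad K_{j+1}=\min\{K_*,\lfloor K_j^{1+1/s}/\log N\rfloor\},
$$
and let $q$ be the least integer with $(1+1/s)^{q-1}>sp$. Then $K_q=K_*$ for large $N$.

The nearest values $\check b_k$ supply the pilot on the grid with $K_1$ cells. For $1\le j<q$, stage $j$ applies \eqref{update} with $K=K_j$ and $\cI=[2j,2j+1]$, and includes the next grid in $\cV$. It ends at time $2j+2$ and supplies the next pilot. Stage $q$ uses $K=K_*$ and $\cI=[2q,B-1]$. Its output is
$$\hat\beta(\tau)=\hat b(v_*).$$

\subsection{Storage analysis}

Stage 0 needs $O(\eta_0^{-p})=O(M_N)$ registers. In each later stage, the pilot and the sums $S$, $\hat\Gamma$, $\hat J^\pm$ and $\hat R$ need $O(K_*)$ registers.

There are order $K/w$ groups, but few are active at once. A subject crosses a cell in time $O(h)$, which is less than $w$ for large $N$. All exits counted for group $(k,\ell)$ therefore arrive during $[\ell w,(\ell+2)w)$. After that, the group's term is added to $\hat R_k$ and its registers are released. At most $2K$ groups are active at any time.

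We round stored numbers to multiples of $N^{-10}$, clip them at $\pm N^{10}$, and replace undefined quantities by zero. On the events used in the proofs, this changes the output of each stage by $O(N^{-1})$ and does not affect Proposition 2. The total storage is $O(K_*\log N)=O(M_N\log^2N)$ bits.

\section{Asymptotic Properties}

Fix $s\ge2$ and $L\ge1$. Let $\mathcal P$ be the class of laws that satisfy \eqref{model} and the following conditions.
\begin{itemize}
\item[(C1)] $\|Z\|\le L$, and the conditional density of $E$ given $Z$ is at most $L/B$. For $j=1,\ldots,B$, $\E[ZZ\T\one\{j-1\le E<j\}]\succeq(LB)^{-1}I_p$.
\item[(C2)] On $[v_L,v_U]$, the curve $b$ and its first $\lceil s\rceil-1$ derivatives are bounded by $L$. The last of these derivatives is H\"older with exponent $s+1-\lceil s\rceil$ and constant $L$. Almost surely, $Z\T b'(v)\ge1/L$ for all $v$, and $Z\T b(v_U)\le0$.
\item[(C3)] Given $(E,Z)$, the time $C$ is independent of $T$, exceeds $\exp\{Z\T b(v_C)\}$, and has hazard rate at most $L$ on $[0,1]$.
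\end{itemize}

Condition (C1) allows discrete or continuous covariates whose law changes over time. With $s=2$, condition (C2) corresponds to a positive Lipschitz density of the failure time. The absence of censoring at the lowest levels in (C3) is standard \citep{Portnoy,He,Huang26}. Above those levels, the bounded censoring hazard may depend in any way on age, entry time and covariates.

\medskip
\noindent{\bf Theorem 1.} Let $B\ge2q+2$. The estimator of Section 3 uses $O(M_N\log^2N)$ bits. Let $\zeta$ be the oracle term \eqref{oracle} for $\cI=[2q,B-1]$. With probability tending to one, uniformly over $\mathcal P$,
$$\|\hat\beta(\tau)-\beta(\tau)-\zeta(v_*)\|\lesssim(N\log N)^{-1/2}.$$
In particular, $\hat\beta(\tau)$ is uniformly $\sqrt N$-consistent, and $\sqrt n\{\hat\beta(\tau)-\beta(\tau)\}$ has the same centered normal limit as $\sqrt n\,\zeta(v_*)$.

\medskip
\noindent{\bf Theorem 2.} Let $B\ge1$, and let $L$ be sufficiently large in terms of $s$, $p$ and the five levels. There is a $c>0$ such that the following hold for all large $N$ and all $1\le M\le M_N$.
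\begin{itemize}
\item[(a)] For each coordinate $j$, every $M$-bit estimator $\hat\beta_j$ satisfies
$$
\sup_{P\in\mathcal P}P\Big[\,|\hat\beta_j-\beta_j(\tau)|\ge\frac c{\sqrt N}\min\Big\{\Big(\frac{M_N}M\Big)^{1/4},M_N^{1/8}\Big\}\Big]\ge\frac14.
$$
\item[(b)] The same bound holds for the intercept in a closed cohort with one continuous covariate. That is, take $p=2$, report every exit, and replace (C1) by $E=0$, $\|Z\|\le L$ and $\E ZZ\T\succeq L^{-1}I_2$.
\end{itemize}

\noindent{\bf Corollary.} For $B\ge2q+2$ and large $L$, uniform $\sqrt N$-consistency over $\mathcal P$ is possible with $O(N^{1/(2s+2)}\log^2N)$ bits and impossible with $o(N^{1/(2s+2)})$ bits.
\medskip

For $s=2$, the estimator keeps about $N^{1/6}\log N$ quantile levels, whereas the oracle theory asks for more than $N^{1/2}$. Part (b) shows that regression alone can cause the cost. In a closed cohort without covariates, the exits arrive sorted and a Kaplan--Meier quantile takes only $O(\log N)$ bits.

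The proof of Theorem 2 gives two further facts. The bound remains valid if the estimator is handed the full list of subjects still at risk at time $B$. A polynomial bound also survives any finite smoothness of the censoring. If both hazards must have $\alpha-1$ bounded derivatives in age, for an integer $\alpha\ge s$, then Theorem 2 holds with $M_N$ replaced by $N^{1/(4\alpha+2)}$.

\section{Discussion}

When survival data arrive in the order in which they are generated, a single regression quantile needs polynomial memory. The exponent depends on the smoothness of the coefficient curve and not on the number of covariates.

Three limits of the result should be noted. First, Theorem 1 matches the oracle only for subjects enrolled in $[2q,B-1]$. If entry is uniform and independent of $(Z,T,C)$, the asymptotic variance is $B/(B-2q-1)$ times that of the oracle with complete follow-up of all subjects. An accurate pilot from historical data would remove the run-in. Without one, we have no matching upper bound for short studies or closed cohorts. Second, we have not determined the logarithmic factor, the exact risk below the threshold, or the exact threshold for $s<2$ or for smoother censoring. Third, the results are asymptotic, and we have not studied the estimator numerically.

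\appendix
\section{Proofs for the upper bound}

Condition on the unit period in which each subject enters and on all earlier stages. By (C1), $n\asymp N$ with probability tending to one. The subjects of the current stage are then independent draws from the law given $E\in\cI$, to which $\E$ now refers. We divide all sums by $n$ without changing their names. The ridge becomes $\lambda=(N/n)h^2w\asymp h^2w$.

Deviation bounds come from the inequalities of Bernstein and Hoeffding, applied entrywise with failure probability $N^{-5}$. We use $O(N^2)$ of them, so they hold simultaneously with probability tending to one.

\subsection{Linearization}

Let $v+a(v)$ be the cumulative hazard of $T$ at age $\exp\{Z\T\tilde b(v)\}$, so that $Z\T b(v+a(v))=Z\T\tilde b(v)$. By (C2), $b'$ is Lipschitz and $Z\T b'\asymp1$. For $v$ in the closure of cell $k$, we have $\omega_k^{-1}=Z\T b'(v)+O(h)$, because $s\ge2$. Taylor's formula and differentiation give
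\begin{equation}\label{a}
a(v)=\omega_kZ\T\delta(v)+O(h^{s+1}),\qquad |a|\lesssim h^s,\qquad|a'|\lesssim h^{s-1}.
\end{equation}
Let $r(v)=P(V>v\mid E,Z)$. By (C3), $r$ is Lipschitz and bounded away from zero on $[v_0,v_*]$.

For large $N$ we have $v_0+a(v_0)<v_C$, so $r(v_0)=e^{-v_0-a(v_0)}$. The compensator of the death process gives
\begin{align*}
&\E[\Delta\one\{V\le v\}-\tau_0-(V\wedge v-v_0)\mid E,Z]\\
&\qquad=e^{-v_0}-r(v_0)-r(v_0)a(v_0)+\E[\one\{V>v_0\}a(V\wedge v)\mid E,Z].
\end{align*}
The first three terms add to $O(h^{2s})$. Exits in $(v_{k-1},v]$ contribute $O(h^{s+1})$ to the last term. Multiplying by $Z$ and using \eqref{a} proves \eqref{mean}.

\subsection{The local correction}

Put $\epsilon_N=h^{s+1}\log^{3/2}N+(N\log N)^{-1/2}$.

\medskip
\noindent{\bf Lemma 1.} In the setting of Proposition 1, $\max_k\|\sum_{j\le k}(\hat R_j-R_j)\|\lesssim\epsilon_N$ with probability tending to one.

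\medskip
\noindent{\it Proof.} Fix a group $(k,\ell)$ and its $\xi$, and drop these subscripts where possible. Let $g$ indicate membership of the group. It is a function of $(E,Z)$, and $\E g\lesssim w$ by (C1). Define
$$A=\E[g\,r(v_{k-1})G_k],\qquad Q=(A+\lambda I_p)^{-1/2},\qquad D=\E\hat D.$$
Then
\begin{equation}\label{white}
\|Q^{-1}\|\lesssim\sqrt w,\qquad\|QZ\|\lesssim\lambda^{-1/2},\qquad
\E[g\|QZ\|^2]\lesssim{\rm tr}(QAQ)\le p.
\end{equation}

We first compute the three means. Given $(E,Z)$, the probability of dying in the cell is $h\,r(v_{k-1})\{1+O(h)\}$. Hence $Q(\E\hat A+\lambda I_p)Q=I_p+O(h)$. The conditional probability of exiting in the sampled subinterval is $O(h/K)$. Hence $0\preceq D\preceq O(h)A$, which gives $\|D\|\lesssim hw$ and $\|DQ\|\lesssim h\sqrt w$.

For every member of the group, the summand of $\hat F$ equals
$$Z\int_{v_{k-1}}^{v_k}\big(\one\{v\le v_{k-1}+\xi h\}-\xi\big)\big[d(\Delta\one\{V\le v\})-\one\{V\ge v\}dv\big].$$
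Its conditional mean is obtained by replacing the square bracket by $r(v)a'(v)dv$. By \eqref{a}, this mean is $Zr(v_{k-1})\{\omega_kZ\T\delta_k^\perp(\xi)+O(h^{s+1})\}$. The Cauchy--Schwarz inequality and \eqref{white} give
$$
Q\,\E\hat F=QA\delta_k^\perp(\xi)+O(h^{s+1}\sqrt w)=Q^{-1}\delta_k^\perp(\xi)+O(h^{s+1}\sqrt w).
$$
The second equality uses $\|\lambda Q\|\le\sqrt\lambda\lesssim h\sqrt w$ and $\|\delta_k^\perp\|\lesssim h^s$.

We next bound the sampling errors. By \eqref{white}, the summands obey the following bounds, up to constants.
\begin{center}
\begin{tabular}{lccc}
\hline
&$Q\hat AQ$&$\hat DQ$&$Q\hat F$\\\hline
norm&$(h\lambda)^{-1}$&$(h\sqrt\lambda)^{-1}$&$\lambda^{-1/2}$\\
second moment&$(h\lambda)^{-1}$&$1$&$h$\\\hline
\end{tabular}
\end{center}
Let $t=\{\log N/(Nh^3w)\}^{1/2}$. Since $h\gtrsim N^{-1/6}/\log N$, we have $t\to0$. Bernstein's inequality now gives
\begin{align*}
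Q(\hat A+\lambda I_p)Q&=I_p+O(h+t),\\
\hat DQ&=DQ+O(h\sqrt w\,t),\\
Q\hat F&=Q^{-1}\delta_k^\perp(\xi)+O\{\sqrt w(h^{s+1}+h^2t)\}.
\end{align*}
Note that $h^s\lesssim h^2$ and $h^2t=(N\log N)^{-1/2}$. Multiplying the three factors therefore yields
\begin{equation}\label{group}
\hat D(\hat A+\lambda I_p)^{-1}\hat F=D\delta_k^\perp(\xi)+O(hw\,\epsilon_N).
\end{equation}

It remains to average over $\xi$. The vectors $D\delta_k^\perp(\xi)$ are independent across groups and have norm $O(hw\,h^s)$. The function $\delta_k^\perp$ changes by $O(h^{s+1})$ over an interval of length $1/K$. The mean of $D\delta_k^\perp(\xi)$ is therefore $\E[\one_{k\ell}G_k\delta_k^\perp(y_k)]+O(hw\,h^{s+1})$. There are $O(1/(hw))$ groups. By Hoeffding's inequality, each partial sum over cells differs from its mean by $O\{h^s(hw\log N)^{1/2}\}=O(\epsilon_N)$. Summing \eqref{group} completes the proof. \hfill$\square$

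\subsection{Proof of Proposition 1}

For a function $e$ on $\cV$ and $v$ in cell $k$, write
$$(\mathcal Le)(v)=\hat\Gamma(v)e(v)+\sum_{j<k}\{\hat J_j^-e(v_{j-1})+\hat J_j^+e(v_j)\}.$$
Conditions (C1)--(C3) and Bernstein's inequality give $\|\hat\Gamma(v)^{-1}\|\lesssim1$ and $\|\hat J_j^\pm\|\lesssim h$. The discrete Gronwall inequality then gives
\begin{equation}\label{stable}
\max_{\cV}\|e\|\lesssim\max_{\cV}\|\mathcal Le\|.
\end{equation}
The quantity $(\mathcal L\delta)(v)$ is an average of terms of size $O(h^s)$, so it lies within $O(\epsilon_N)$ of its mean. Combining \eqref{mean}, \eqref{update} and Lemma 1, we obtain
\begin{equation}\label{err}
\mathcal L(\hat b-b)=\mathcal L(\delta-\hat\delta)=-(S-\E S)+O(\epsilon_N).
\end{equation}
Hoeffding's inequality bounds $S-\E S$ by $O\{(N^{-1}\log N)^{1/2}\}$. Now apply \eqref{stable}. \hfill$\square$

\subsection{Proof of Proposition 2}

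Let $\mu=\E\hat\mu$ and $\nu=\E\hat\nu$. The identity $\E\psi(v;b)=0$ reads
$$\mu(b(v))=\tau_0\E Z+\int_{v_0}^v\nu(b(u))\,du.$$
By (C1)--(C3), there is a $d>0$ such that $\mu$ and $\nu$ are Lipschitz within distance $d$ of each $b(v)$, $v\in[v_0,v_*]$. In the same region, $\{t-b(v)\}\T\{\mu(t)-\mu(b(v))\}\gtrsim\|t-b(v)\|^2$. Since $\mu$ is a monotone map on all of $\mathbb R^p$, it follows that
$$\|\mu(t)-\mu(b(v))\|\gtrsim\min\{\|t-b(v)\|,d\}\qquad\text{for every }t.$$

The sampling errors on the lattice are $O\{(N^{-1}\log N)^{1/2}\}=O(\eta_0)$. Put $e_k=\|\check b_k-b(u_k)\|$, and compare $\check b_k$ with the lattice point nearest to $b(u_k)$. As long as $e_j\le d$ for all $j<k$, this gives
$$\min\{e_k,d\}\lesssim\eta_0+\eta_1\sum_{j<k}e_j.$$
Induction and Gronwall's inequality give $e_k\lesssim\eta_0$ for all $k$, once $N$ is large. \hfill$\square$

\subsection{Proof of Theorem 1}

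The schedule satisfies $\eta_0\le K_1^{-s}$ and
$$K_j^{-s-1}\log^{3/2}N+(N^{-1}\log N)^{1/2}\lesssim K_{j+1}^{-s}.$$
By Propositions 1 and 2, each of the $q$ pilots is accurate on its grid. Thus \eqref{err} holds at the last stage, where $\epsilon_N\lesssim(N\log N)^{-1/2}$. Put $t_N=(hN^{-1}\log N)^{1/2}$, which is of smaller order than $(N\log N)^{-1/2}$.

The difference $\psi(v;\tilde b)-\psi(v;b)$ is bounded and has second moment $O(h^s)$. Hence $S-\E S=\bar\psi+O(t_N)$ on $\cV$. Next,
\begin{equation}\label{modulus}
\sup_v\|\bar\psi(v)\|\lesssim(N^{-1}\log N)^{1/2},\qquad
\sup_{|v-v'|\le h}\|\bar\psi(v)-\bar\psi(v')\|\lesssim t_N.
\end{equation}
On a net of mesh $1/N$, these bounds follow from Bernstein's inequality. Each interval of the net contains $O(\log N)$ of the $U_i$, so $\bar\psi$ changes by $O(N^{-1}\log N)$ within it.

The matrix $\Gamma$ is Lipschitz with bounded inverse, and $J$ has a bounded density. By \eqref{oracle} and Gronwall's inequality, $\zeta$ also satisfies \eqref{modulus}. By \eqref{a} and Bernstein's inequality,
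$$
\hat\Gamma(v)=\Gamma(v)+O(h),\qquad
\hat J_j^-+\hat J_j^+=J((v_{j-1},v_j])+O(h^2).
$$
Replacing the integral in \eqref{oracle} cell by cell gives $\mathcal L\zeta=-\bar\psi+O(t_N)$. Subtract this from \eqref{err} and apply \eqref{stable} to obtain the stated expansion.

Equation \eqref{oracle} is linear, so $\zeta(v_*)$ is an average of $n$ independent, identically distributed, bounded and centered vectors. This gives the last assertion. The memory bound was shown in Section 3.2. \hfill$\square$

\section{Proof of Theorem 2}

\subsection{An information inequality}

The next lemma treats a perturbation whose direction depends on hidden signs $a_k$. It shows that a short summary rarely detects the perturbation, even if the unperturbed law also depends on the signs. We write $\phi P$ for the image of a law $P$ under a map $\phi$.

\medskip
\noindent{\bf Lemma 2.} For $k=1,\ldots,K$, let $P_k^{+1}$ and $P_k^{-1}$ be probability laws. Write their common part as $P_k^{+1}\wedge P_k^{-1}=\pi_k\nu_k$, where $\pi_k>0$ and $\nu_k$ is a probability law. Suppose that
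$$\tilde P_k^a=P_k^a+\pi_k(\rho a g_k+e_k^a)\nu_k,\qquad a=\pm1,$$
are probability laws, where $g_k$ and $e_k^a$ are centered under $\nu_k$. Suppose that $g_k$ takes values in an interval of length $4$, that $\int(e_k^a)^2d\nu_k\lesssim\rho^2\kappa^2$ with $\kappa\le1$, and that $K\rho^2\le1$. For $a\in\{\pm1\}^K$, put $P^a=\bigotimes_kP_k^{a_k}$ and $\tilde P^a=\bigotimes_k\tilde P_k^{a_k}$. Let $\Phi$ be a family of at most $2^M$ maps, each taking at most $2^M$ values. Then, for uniformly distributed $a$,
$$
\E_a\max_{\phi\in\Phi}\chi^2(\phi\tilde P^a\,\|\,\phi P^a)\lesssim\rho^2M+K\rho^2\kappa^2+K^2\rho^4.
$$

\noindent{\it Proof.} Generate $x\sim P^a$ as follows. Draw independent $\iota_k\sim{\rm Bernoulli}(\pi_k)$. Draw $x_k$ from $\nu_k$ if $\iota_k=1$, and from the normalized measure $P_k^{a_k}-\pi_k\nu_k$ otherwise. Put
$$Y_k=\iota_kg_k(x_k),\qquad\gamma_k=\rho a_kY_k+\iota_ke_k^{a_k}(x_k).$$
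Given $a$, the $\gamma_k$ are independent and centered, with variance $O(\rho^2)$. The likelihood ratio of $\phi\tilde P^a$ to $\phi P^a$ is $\E[\prod_k(1+\gamma_k)\mid\phi,a]$.

Expand the product. By orthogonality, its terms of degree at least two have total second moment $O(K^2\rho^4)$. The sum of the terms $\iota_ke_k^{a_k}$ has second moment $O(K\rho^2\kappa^2)$. Therefore
$$
\chi^2(\phi\tilde P^a\,\|\,\phi P^a)\lesssim\rho^2I_\phi(a)+K\rho^2\kappa^2+K^2\rho^4,\qquad
I_\phi(a)=\E\big[\{\E(a\T Y\mid\phi,a)\}^2\,\big|\,a\big].
$$

Let $\mathcal F$ record all the $\iota_k$, and those $x_k$ for which $\iota_k=0$. Given $\mathcal F$, the remaining $x_k$ are independent with laws $\nu_k$, whatever $a$ is. The signs $a_k$ with $\iota_k=1$ also remain independent and uniform. For each value $y$ of $\phi$, define
$$p_y=P(\phi=y\mid\mathcal F),\qquad m_y=\E(Y\mid\phi=y,\mathcal F),\qquad\Sigma=\sum_yp_ym_ym_y\T.$$
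The matrix $\Sigma$ depends only on $\mathcal F$ and vanishes outside the coordinates with $\iota_k=1$. Jensen's inequality gives $I_\phi(a)\le\E(a\T\Sigma a\mid a)$ and $\Sigma\preceq{\rm Cov}(Y\mid\mathcal F)\preceq4I_K$.

By Jensen's inequality and Hoeffding's lemma, $\exp(t\T m_y)\le\exp(2\|t\|^2)/p_y$ for every vector $t$. Taking $t=m_y/4$ gives $\|m_y\|^2\le8\log(1/p_y)$. Hence ${\rm tr}\,\Sigma\le8M\log2$.

Let $G$ be an independent standard Gaussian vector. We have $\exp(a\T\Sigma a/16)=\E_G\exp(G\T\Sigma^{1/2}a/\sqrt8)$. Averaging over the signs gives
$$
\E(e^{a\T\Sigma a/16}\mid\mathcal F)\le\E_Ge^{G\T\Sigma G/16}
=\det(I_K-\Sigma/8)^{-1/2}\le e^{{\rm tr}\,\Sigma/8}\le2^M.
$$
Thus $\E_a\exp\{I_\phi(a)/16\}\le2^M$ for each $\phi$. Summing over $\Phi$ and applying Jensen's inequality yields $\E_a\max_\phi I_\phi(a)\le32M\log2$. \hfill$\square$

\subsection{The hard instances}

For a small constant $c_1\le1$, to be chosen at the end, set
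$$
m=\max\{M/M_N,M_N^{-1/2}\},\quad K=\lceil M_Nm^{-1/(4s+4)}\rceil,\quad h=\frac1K,\quad
\kappa=Nh^{2s+2},\quad\rho=\frac{c_1h}\kappa.
$$
Then $\kappa\le1$ and $\kappa\asymp m^{1/2}$. For large $N$,
\begin{equation}\label{par}
Mh\lesssim\kappa^2,\qquad h\lesssim\kappa^4,\qquad\max\{h,\rho\}\le\sqrt\kappa,\qquad K\rho^2\le1.
\end{equation}

Let $E$ be uniform on the union of the intervals $[jh,(j+0.1)h]$, $0\le j<BK$. We call the $j$th interval cohort $j$. Independently, let $Z$ be uniform on the $p$ points whose last $p-1$ coordinates form the zero vector or a standard basis vector. The subjects with the zero vector form the reference group.

At baseline, the failure hazard is $\lambda_0=v_U+1$. Fix ages $v_C/\lambda_0<x_1<x_2<v_*/\lambda_0$. The baseline censoring hazard is zero before $x_1$ and one afterwards. The baseline probability of being at risk and the baseline density of observed deaths are
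$$r_0(x)=\exp\{-\lambda_0x-(x-x_1)_+\},\qquad d_0(x)=\lambda_0r_0(x).$$
We change the hazards only for the reference group, and only on the age cells $[kh,(k+1)h]$ contained in $(x_1,x_2)$.

Write $y=x/h-k$ in cell $k$. Fix smooth functions $\varphi,\chi:[0,1]\to[0,1]$. The function $\varphi$ vanishes near both endpoints and equals one on $[0.2,0.8]$. The function $\chi$ is not identically zero and is supported in $[0.4,0.6]$. We call $y\in[0.4,0.6]$ the \emph{core} of the cell, and $y\notin[0.2,0.8]$ its \emph{ramps}.

Let $\varepsilon=c_0h^{s-1}$ and $\eta=c_0h$, for a small constant $c_0$. An instance is indexed by $\vartheta\in\{0,1\}$, signs $a_k$ and signs $\sigma_{jk}$. In cell $k$, and for cohort $j$, put
\begin{align*}
r_a&=r_0+\varepsilon a_k\varphi(y),&u&=\frac{\eta\varepsilon d_0\chi(y)}{r_0^2-\varepsilon^2},\\
r&=r_a+\eta\sigma_{jk}\chi(y),&\lambda_T&=\frac{d_0}{r_a}+\frac{\vartheta\rho u}{r_0}.
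\end{align*}
The failure hazard is $\lambda_T$, which is common to all cohorts. The censoring hazard is $-r'/r-\lambda_T$. Since $s\ge2$, it equals $1+O(c_0)$, and it lies in $[1/2,2]$ when $c_0$ is small. The two hazards add to $-r'/r$, and $r=r_0$ at the ends of each cell. So $r$ is exactly the probability of being at risk.

The hazard $\lambda_T$ has bounded H\"older norm of order $s-1$ and converges uniformly to $\lambda_0$. The logarithm of the inverse of its integral therefore has bounded H\"older norm of order $s$ on $[v_L,v_U]$. The design is saturated, so \eqref{model} holds. For large $L$ and $N$, every instance belongs to $\mathcal P$.

The target depends on $(a,\vartheta)$ but not on $\sigma$. Changing $\vartheta$ changes the cumulative hazard at $x_2$ by $\rho\int u/r_0\asymp\rho h^s$. The $\tau$th quantile lies beyond $x_2$, where the hazard is $\lambda_0$. The other groups are unchanged. Hence, for every $a$, each coordinate of $\beta(\tau)$ changes in absolute value by order
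\begin{equation}\label{sep}
\rho h^s=c_1(N\kappa)^{-1/2}\asymp c_1N^{-1/2}m^{-1/4}.
\end{equation}

We draw the $a_k$ independently and uniformly. Given $a$, we draw the $\sigma_{jk}$ independently with
$$P(\sigma_{jk}=a_k)=(1+\vartheta\rho)/2.$$

\subsection{Reduction to calendar windows}

Outside the cores, the death density is $r\lambda_T=d_0$ and the exit density is $-r_a'$. The total probability of exiting in a given core has its baseline value, because $r-r_0$ is the same at both ends of the core.

Attach the estimator's coins to each subject's two messages. Let $\cR$ contain the seed, these coins and all the records, with one exception. For a reference subject who exits in a core, $\cR$ gives only the index of that core in place of $(X,\Delta)$. The law of $\cR$ depends on $a$, but not on $\vartheta$ or $\sigma$.

Coarsen $\cR$ to $\cR_0$ by also reporting each ramp exit of a reference subject only by its cell. Off the ramps we have $r_a'=r_0'$, and the two ramps of a cell together have their baseline exit probability. Hence $\cR_0$ is independent of $a$.

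Box $(j,k)$ consists of $\sigma_{jk}$ and the hidden outcomes of the $n_{jk}$ reference subjects from cohort $j$ who exit in core $k$. Given $(\vartheta,a,\cR)$, the boxes are independent. The law of box $(j,k)$ depends on these variables only through $\vartheta$, $a_k$ and $n_{jk}$. The counts $n_{jk}$ are determined by $\cR_0$. They are binomial with mean $O(Nh^2)$, and $Nh^2$ exceeds a positive power of $N$. Thus an event $\mathcal G$ of the form $\{\max n_{jk}\le c_2Nh^2\}$ has probability tending to one.

Window $\ell$ is the calendar interval $[(\ell+0.4)h,(\ell+0.7)h]$. All exits in box $(j,k)$ occur in window $j+k$. No ramp exit occurs in any window, because an exit during a window has $y\in[0.3,0.7]$. This has two consequences.
\begin{itemize}
\item[(i)] The messages between windows are determined by $\cR$.
\item[(ii)] Given $\cR_0$ and the state at the start of window $\ell$, the state at its end is a function of the boxes with $j+k=\ell$. This function does not involve $a$. There are at most $K$ such boxes, and they have distinct indices $k$.
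\end{itemize}

\subsection{The law of one box}

Work on $\mathcal G$, and write $a=a_k$ and $\sigma=\sigma_{jk}$. In the core, the exit density $-r'$ depends on $\sigma$, but not on $a$ or $\vartheta$. There, $1/r_a=(r_0-\varepsilon a)/(r_0^2-\varepsilon^2)$, so the death density is
$$
r\lambda_T=d^\sigma-\sigma au+\vartheta\rho u\,\frac r{r_0},\qquad
d^\sigma=d_0\Big(1+\frac{\eta\sigma\chi r_0}{r_0^2-\varepsilon^2}\Big).
$$
Let $Q$ be the following law for the box. The sign $\sigma$ is uniform. Given $\sigma$, the outcomes are independent, with exit density $-r'$ and death density $d^\sigma$, normalized on the core. Both $d^\sigma$ and $-r'-d^\sigma$ are bounded away from zero. For subject $i$ in the box, put
$$
W_i=u\Big\{\frac{\Delta_i}{d^\sigma}-\frac{1-\Delta_i}{-r'-d^\sigma}\Big\},\qquad
W_i'=W_i\frac r{r_0},\qquad W=\sum_iW_i,
$$
where the functions are evaluated at $X_i$. Under $Q$, both $W_i$ and $W_i'$ are centered given $(\sigma,X_i)$. They satisfy $|W_i|\lesssim h^s$ and $|W_i'-W_i|\lesssim h^{s+1}$, and $\sum_iW_i^2\lesssim Nh^{2s+2}=\kappa$. The densities of the box with respect to $Q$, under $\vartheta=0$ and $\vartheta=1$, are
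$$
p_0^a=\prod_i(1-\sigma aW_i),\qquad
p_1^a=(1+\rho\sigma a)\prod_i(1-\sigma aW_i+\rho W_i').
$$

Write $O_*(t)$ for a variable whose norm in $L^l(Q)$ is $O(t)$ for every fixed finite $l$. Hoeffding's lemma gives
$$W=O_*(\sqrt\kappa),\qquad\sum_iW_i'-W=O_*(h\sqrt\kappa),\qquad\exp\Big(|W|+\Big|\sum_iW_i'\Big|\Big)=O_*(1).$$
Expanding the logarithms gives
$$
\log p_0^a=-\sigma aW+O(\kappa),\qquad
\log\frac{p_1^a}{(1+\rho\sigma a)p_0^a}=\rho\sum_iW_i'+O(\rho\kappa).
$$
With \eqref{par}, it follows that $p_0^a=1-\sigma aW+O_*(\kappa)$ and $p_1^a/p_0^a=1+\rho\sigma a+\rho W+O_*(\rho\kappa)$. When these are combined, the two terms $\pm\rho W$ cancel:
\begin{equation}\label{cancel}
p_1^a-p_0^a=\rho\sigma a+O_*(\rho\kappa).
\end{equation}
In words, the correlation between $\sigma$ and $a$ removes the excess deaths that the larger hazard would have produced.

Let $\underline p=\min\{p_0^{+1},p_0^{-1}\}$, $\pi=\int\underline p\,dQ$ and $d\nu=\pi^{-1}\underline p\,dQ$. We have $\underline p=1+O_*(\sqrt\kappa)$ and $1/\underline p=O_*(1)$, so $\pi\gtrsim1$ by Jensen's inequality. Also $\one\{\underline p<1/2\}\le4(1-\underline p)^2=O_*(\kappa)$. Dividing \eqref{cancel} by $\underline p$ gives
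$$
\frac{p_1^a-p_0^a}{\underline p}=\rho a\,\frac{\sigma\one\{\underline p\ge1/2\}}{\underline p}+O_*(\rho\kappa).
$$
The left side is centered under $\nu$, and the fraction on the right lies in $[-2,2]$. After centering both terms on the right, the box satisfies the hypotheses of Lemma 2.

\subsection{Conclusion}

Given $(a,\cR)$, the states at the ends of successive windows form a Markov chain under either value of $\vartheta$. By (i), the transitions between windows are the same under both values. Let $\mathcal D(a,\cR)$ be the Kullback--Leibler divergence of the law of the final state under $\vartheta=1$ from its law under $\vartheta=0$. By the chain rule, it is at most the sum over windows of the largest $\chi^2$ divergence of the outgoing state, where the maximum is over the $2^M$ incoming states.

By (ii) and the independence of $a$ and $\cR_0$, Lemma 2 applies to each window, conditionally on $\cR_0$. There are $BK$ windows. Using \eqref{par},
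$$
\E[\one_{\mathcal G}\mathcal D(a,\cR)]\lesssim K(\rho^2M+K\rho^2\kappa^2+K^2\rho^4)
=c_1^2\frac{Mh}{\kappa^2}+c_1^2+c_1^4\frac h{\kappa^4}\lesssim c_1^2.
$$
Choose $c_1$ so that this expectation is at most $1/8$, and take $N$ so large that $P(\mathcal G^c)\le1/4$. By Pinsker's inequality, the total variation distance between the two laws of $(a,\cR,\text{final state})$ is at most $1/2$.

Every test of $\vartheta$ based on this triple therefore errs with probability at least $1/4$ under one of the two values. Apply this to the test that knows $a$ and selects the value of $\vartheta$ whose target is closer to $\hat\beta_j$. When the test errs, the estimation error is at least half the separation in \eqref{sep}. The same probability bound then holds for some fixed $(\vartheta,a,\sigma)$, which proves (a).

For (b), take the construction with $B=1$ and only the reference group, and denote its variables by $(E^\circ,T^\circ,C^\circ)$. Define a closed cohort by
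$$Z=(1,E^\circ)\T,\qquad\log T=E^\circ+T^\circ-2,\qquad\log C=E^\circ+C^\circ-2.$$
Model \eqref{model} holds with slope one and intercept $Q_{T^\circ}(u)-2$. The other conditions in (b) hold for large $L$. All entries come first, and the exits arrive in the order of $E^\circ+(T^\circ\wedge C^\circ)$. Properties (i) and (ii) are thus unchanged, with at most $2K$ windows, and the same argument applies. \hfill$\square$

\medskip
Finally, we verify the two remarks at the end of Section 4. The list of subjects at risk at time $B$ is determined by $\cR$, which the test above already knows. For smoother hazards, switch on the baseline censoring hazard smoothly between $v_C/\lambda_0$ and $x_1$, and take $\varepsilon=\eta=c_0h^\alpha$. Both hazards then have $\alpha-1$ bounded derivatives. The function $u$ has order $h^{2\alpha}$, and the proof applies with $2\alpha$ in place of $s$ in the choice of parameters and in the bounds that involve $u$.

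\end{document}
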